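\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}

\begin{document}

\title{The Exact Price of Not Knowing the Invader's Bandwidth in Spectrum Scanning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the scanning game of Garnaev and Trappe, a Scanner and an Invader each select a frequency band, and the Invader is detected if the bands meet. The optimal scanning strategy depends on the Invader's width, which the Scanner may not know. We determine how much of the known-width detection probability one strategy can guarantee for all widths at once. In the worst case over the parameters, the fraction is exactly $1/\Pi$, where $\Pi=1+\frac12+\frac16+\frac1{42}+\dots=1.69103\ldots$ is the harmonic constant of bin packing. The loss cannot be reduced by telling the Scanner the distribution of the width, and with $k$ possible widths the worst loss factor is the $k$-th partial sum of the series. A matching strategy is given in closed form: its distribution function is obtained by writing the argument as a greedy sum of unit fractions, lowering each denominator by one, and dividing by $\Pi$. We also find the exact constants for narrow Invaders and for several equal receivers. The factor $\Pi$ remains sufficient for unequal receivers, each covering less than half of the spectrum, and for a static Invader who is present from the first scan and stays for an unknown time.
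\end{abstract}

\section{Introduction}

A receiver that polices shared spectrum sees only part of it at a time. An unauthorized user can exploit any predictable choice of this part, so the choice has to be randomized. How to randomize depends on the signal being sought. A wide signal is best caught by scanning a few well-separated positions, while a narrow one can hide between them.

Garnaev and Trappe \cite{GT}, extending \cite{GTK}, modeled this conflict as a game between a Scanner of width $x$ and an Invader of width $y$. For known widths they found the maxmin detection probability $P(x,y)$, a staircase function attained by a tiling of the spectrum. They then used $P(x,y)$ in a Bayesian game in which the Invader's width depends on his private type. They solved that game with $P$ replaced by $x+y$, and left the non-linearized probability and multi-step scanning for future work. The known-width game belongs to Ruckle's family of ambush games \cite{R,BB,W}, for which Baston and Kikuta \cite{BK} reduced an infiltrator of positive width to one of zero width. Other adversary parameters have also been treated as unknown, such as the number of jammed channels \cite{MPSW} and the duration of an attack \cite{KST}.

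However, the tiling that attains $P(x,y)$ is built from $y$, and a narrower Invader can avoid it with certainty. Crediting the Scanner with $P(x,y)$ against each type separately, as the Bayesian payoff of \cite{GT} does before linearization, therefore presumes that he knows the type. We ask how close to $P(x,y)$ he can get without this knowledge. Uniformly random scanning loses a factor of at most $2$, and in some cases exactly $2$. We prove that the best possible factor is $\Pi=1.69103\ldots$, and we construct a strategy that attains it. We are not aware of an earlier determination of this loss for scanning or ambush games.

Several of our tools are classical. Theorem~\ref{th_profile} is a continuous form of packing--covering duality for intervals (see \cite{FG}), combined with systematic sampling \cite{M}. It identifies the Scanner's guarantees with the dual feasible functions of bin packing \cite{FS}, and the Bayesian value with the Gilmore--Gomory linear program \cite{GG}. The constant $\Pi$, its versions for small items and the argument behind Lemma~\ref{lem_syl} come from Baker and Coffman \cite{BC} and Lee and Lee \cite{LL}. The greedy expansion is that of Fibonacci and Sylvester \cite{S}. Our contribution is the exact loss in the scanning game, the closed-form strategy, and the extensions to an unknown number of scans and to unequal receivers. The closed form requires solving the harmonic knapsack problem for every capacity below one (Lemma~\ref{lem_greedy}).

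Section~\ref{sec_form} sets up the problem, and Section~\ref{sec_prof} describes all guarantees available to the Scanner. Section~\ref{sec_price} gives the lower bound and the matching strategy, and Section~\ref{sec_several} treats several scans. Examples and a discussion follow in Sections~\ref{sec_num} and~\ref{sec_disc}. The proofs are collected in the Appendix.

\section{Formulation of the scanning problem}\label{sec_form}

\subsection{The game with known width}

The spectrum is $[0,1]$. The Scanner selects a closed band of width $x$ in it, and the Invader selects a band $[t,t+y]\subseteq[0,1]$. Detection occurs if and only if the bands intersect. As in \cite{GT}, all widths lie in $(0,1/2)$.

We describe a scan by a point $z\in[0,1]$, which stands for the band $[(1+x)z-x,(1+x)z]$. Every legal scan has this form. If the band sticks out of the spectrum, the Scanner slides it inside, which can only help him. The band of $z$ meets the Invader's band exactly when
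\begin{equation}\label{e_J}
z\in J=\left[\frac{t}{1+x},\frac{t+x+y}{1+x}\right].
\end{equation}
As $t$ varies, $J$ runs over all closed subintervals of $[0,1]$ of length
\[
s(y)=\frac{x+y}{1+x}<1 .
\]
We call $s(y)$ the \emph{size} of the Invader. Thus the Scanner picks a point, and the Invader picks a closed interval of his size.

In this notation, the value found in \cite[Theorem~1]{GT} is
\begin{equation}\label{e_P}
P(x,y)=\frac1n\quad\text{for}\quad \frac1{n+1}\le s(y)<\frac1n ,
\end{equation}
where $n=1,2,\dots$. We also allow $m$ jointly randomized scans of width $x$, any one of which may detect the Invader. The best guarantee is then
\[
P_m(x,y)=\min\{1,mP(x,y)\}.
\]
Both formulas follow from Theorem~\ref{th_profile}(a) below, applied to a single width.

\subsection{The game with unknown width}

Now the Scanner knows only a nonempty set $Y\subseteq(0,1/2)$ of possible widths. For a mixed strategy $\mu$, let $d_\mu(y)$ be the infimum of the detection probability over all positions of an Invader of width $y$. A \emph{profile} $p:Y\to[0,1]$ is \emph{attainable} if a single $\mu$ satisfies $d_\mu(y)\ge p(y)$ for all $y\in Y$. The \emph{price} of not knowing the width, with $m$ scans, is
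\[
\rho_m(x,Y)=\inf_\mu\ \sup_{y\in Y}\ \frac{P_m(x,y)}{d_\mu(y)} .
\]

In the Bayesian version, $y$ is drawn from a commonly known prior $q$. The Invader learns $y$ and selects his position. The Scanner makes one scan without learning $y$. The game is zero-sum, and its payoff is the detection probability.

\section{Attainable detection probabilities}\label{sec_prof}

A \emph{packing} is a finite list $y_1,\dots,y_l$ of widths from $Y$, with repetitions allowed, such that $\sum_i s(y_i)<1$. Equivalently,
\[
y_1+\dots+y_l+(l-1)x<1 ,
\]
so the bands can be placed with no scan meeting two of them. Packings are the only obstruction that the Scanner faces.

\begin{Theorem}\label{th_profile}
(a) A profile $p$ is attainable with $m$ scans of width $x$ if and only if $\sum_i p(y_i)\le m$ for every packing. Consequently,
\begin{equation}\label{e_rho}
\rho_m(x,Y)=\max\Bigl\{1,\ \sup\sum_i\min\bigl\{\tfrac1m,P(x,y_i)\bigr\}\Bigr\},
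\end{equation}
where the supremum is over all packings.

(b) Let $Y$ be finite, and let $N_C(y)$ be the multiplicity of $y$ in the packing $C$. The Bayesian game has a saddle point. Its value is the minimum of $\sum_C\lambda_C$ over all $\lambda\ge0$ such that
\[
\sum_C\lambda_CN_C(y)\ge q(y)\quad\text{for all } y\in Y .
\]
\end{Theorem}

Note that, with one scan and $Y$ an interval, every concave profile $p\le P(x,\cdot)$ is attainable. Indeed, the mean width $\bar y$ of a packing of length $l$ has $s(\bar y)<1/l$, so $\sum_ip(y_i)\le lp(\bar y)\le1$. The loss studied below comes from the steps of $P$.

\section{The price of not knowing the width}\label{sec_price}

Let $u_1=1$ and $u_{i+1}=u_i(u_i+1)$, so that the numbers $u_i+1=2,3,7,43,\dots$ form Sylvester's sequence. Put
\[
\Pi_k=\sum_{i=1}^k\frac1{u_i},\qquad \Pi=\lim_{k\to\infty}\Pi_k=1.69103\ldots
\]

\subsection{The lower bound}

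\begin{Theorem}\label{th_lower}
(a) Let $k\ge1$ and $0<x<\min\{1/2,1/u_k\}$, and let $Y$ consist of the widths
\[
y_i=\frac{1-u_ix}{u_i+1},\qquad i=1,\dots,k .
\]
Then $\rho_1(x,Y)=\Pi_k$. For the uniform prior on $Y$, the Bayesian game has value $1/k$, while the mean of $P(x,y)$ is $\Pi_k/k$.

(b) For every $x$ and every $Y$ with at most $k$ elements, $\rho_1(x,Y)\le\Pi_k$.
\end{Theorem}

So the worst prices for two, three and four types are $3/2$, $5/3$ and $71/42$. The example does not depend on exact coincidences. Increasing each $y_i$ slightly changes neither $P(x,y_i)$ nor the fact that the widths form a packing. Hence the same loss occurs for priors with a density.

\subsection{The matching scanning strategy}

Every $t\in[0,1)$ has a finite or infinite greedy expansion $t=\sum_i1/k_i$, in which each term is the largest unit fraction not exceeding what remains. Define
\begin{equation}\label{e_G}
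G(t)=\sum_i\frac1{k_i-1}\quad(0\le t<1),\qquad G(1)=\Pi .
\end{equation}
For example, $G(0)=0$, and $2/3=1/2+1/6$ gives $G(2/3)=1+1/5$.

\begin{Theorem}\label{th_upper}
The function $G/\Pi$ is a distribution function on $[0,1]$. If the Scanner draws $z$ from it, then for all $x,y\in(0,1/2)$ and every position of the Invader, the detection probability is at least $P(x,y)/\Pi$. Hence
\[
\sup_{x,Y}\rho_1(x,Y)=\Pi .
\]
\end{Theorem}

The law of $z$ does not depend on $x$, on $Y$ or on a prior. It gives the central band, $z=1/2$, probability $2/\Pi-1\approx0.183$. Such an atom is necessary. An Invader of size $1/2$ can use $[0,1/2]$ or $[1/2,1]$, so a strategy that loses at most a factor $\rho$ against him must give $z=1/2$ probability at least $2/\rho-1$. In particular, uniform $z$ loses a factor $2$.

\section{Several scans and narrow Invaders}\label{sec_several}

\subsection{Receivers of equal width}

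For an integer $u\ge1$ put
\[
S_0(u)=0,\qquad S_k(u)=\frac1u+S_{k-1}(u(u+1)),
\]
and $S(u)=\lim_kS_k(u)$. Thus $\Pi_k=S_k(1)$.

\begin{Theorem}\label{th_param}
Let $m,r\ge1$ be integers and $R=\max\{m,r\}$. The supremum of $\rho_m(x,Y)$, over all $x$ and $Y$ such that $P(x,y)\le1/r$ on $Y$, equals
\[
\Gamma_R=1+S(R+1)=1+\frac1{R+1}+\frac1{(R+1)(R+2)}+\cdots
\]
\end{Theorem}

Here $\Gamma_1=\Pi$, $\Gamma_2\approx1.4231$, $\Gamma_3\approx1.3024$ and $\Gamma_4\approx1.2344$. For instance, $\Gamma_2$ is the worst price for one scan if no Invader is so wide that an informed Scanner would surely detect him.

\subsection{An unknown number of scans}

Suppose that the Scanner makes one scan per time slot. The Invader occupies a fixed band during the first $m$ slots, and both $m$ and $y$ are unknown. The second unknown does not raise the worst-case price.

\begin{Theorem}\label{th_any}
There is a random sequence $z_1,z_2,\dots$ such that, for all $m\ge1$, all $x,y\in(0,1/2)$ and every fixed position of the Invader, the first $m$ scans detect him with probability at least $P_m(x,y)/\Pi$. The constant $\Pi$ cannot be lowered.
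\end{Theorem}

\subsection{Receivers of unequal widths}

With unequal receivers, the known-width game is an ambush game with several barriers of different lengths. We know of no general formula for its value, but the price can be bounded without one.

\begin{Theorem}\label{th_unequal}
Let the Scanner have $m\ge2$ receivers of widths $x_1,\dots,x_m\in(0,1/2)$. He has one strategy that guarantees, for every $y\in(0,1/2)$, at least $3/5$ of the detection probability that he could guarantee knowing $y$.
\end{Theorem}

Since $5/3<\Pi$, the supremum of the price over all such sets of receivers, including a single one, is exactly $\Pi$.

\section{Numerical illustrations}\label{sec_num}

Take $x=0.01$ and three equally likely widths $0.496$, $0.33$ and $0.14$. The known-width probabilities are $1$, $1/2$ and $1/6$, with mean $5/9\approx0.556$. The widths form a packing, since their sum plus $2x$ is $0.986$. Hence the Bayesian value is only $1/3$. The strategy of Theorem~\ref{th_upper} guarantees at least $0.328$ without using the prior.

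The numerical example of \cite{GT} allows widths in $Y=[0.01,0.3]$. Formula (\ref{e_rho}) then becomes a finite maximization, because each size can be lowered to the smallest available size on its step of (\ref{e_P}). Table~\ref{tbl} lists three cases. In its last row, the lower bound comes from the packing shown and the upper bound from Theorem~\ref{th_param}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
$x$ & Sizes in the packing & $\rho_1(x,Y)$\\
\hline
$0.3$ & $\frac13,\frac13,\frac14$ & $4/3$\\
$0.1$ & $\frac13,\frac13,\frac15,\frac18$ & $39/28$\\
$0.01$ & $\frac14,\frac14,\frac14,\frac15,\frac1{21}$ & between $1.3$ and $1.3024$\\
\hline
\end{tabular}
\caption{\label{tbl}The price for $Y=[0.01,0.3]$.}
\end{table}

The linearized probability $x+y$ can be tested in the same way. Uniform $z$ attains the profile $(x+y)/(1+x)$. For this $Y$ and any $x\in[0.01,0.3]$, four sizes just below $1/4$ form a packing. So no larger multiple of $x+y$ is attainable.

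\section{Discussion}\label{sec_disc}

The known-width guarantee of \cite{GT} extends to unknown widths up to the factor $\Pi$, and no smaller factor works for all parameters. This bears on the proposed study of the non-linearized Bayesian model. Substituting the staircase for $x+y$ can overstate the achievable detection probability by about $69\%$, and the correct constraint is the one in Theorem~\ref{th_profile}. The linear model, although introduced as an approximation, is always attainable up to the factor $1+x$.

We have treated the widths as given, and have not computed equilibria of the game in which they are chosen under fines and costs. We do not claim that $3/5$ in Theorem~\ref{th_unequal} is sharp. We also leave open the price when the Invader's arrival time is unknown in addition to his width and duration.

\section{Appendix}

\subsection{Proof of Theorem~\ref{th_profile}}

(a) The sizes in a packing sum to less than $1$, so $[0,1]$ contains pairwise disjoint closed intervals $J_1,\dots,J_l$ of these sizes. Any $m$ points meet at most $m$ of them. Taking expectations gives $\sum_id_\mu(y_i)\le m$, which proves necessity.

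For sufficiency, define for $0<t\le1$
\[
H(t)=\sup\Bigl\{\sum_ip(y_i):\ \sum_is(y_i)<t\Bigr\},
\]
where the supremum is over finite, possibly empty, lists from $Y$. Put $H(t)=0$ for $t\le0$ and $H(t)=H(1)$ for $t>1$. The function $H$ is nondecreasing and left-continuous, and $H(1)\le m$. So there is a measure $\eta$ on $[0,1]$ with $\eta((-\infty,t))=H(t)$.

Let $J=[t,t+s]\subseteq[0,1]$ with $s=s(y)$. If $t>0$, appending $y$ to a list shows that $H(t+s)\ge H(t)+p(y)$. If $t=0$, then $H(t')\ge p(y)$ for all $t'>s$, because $s<1$. In both cases $\eta(J)\ge p(y)$.

Add mass to $\eta$ until its total is $m$. Let $Q:(0,m)\to[0,1]$ be its quantile function, which is nondecreasing and carries Lebesgue measure to $\eta$. Draw $U$ uniformly from $(0,1)$ and scan $Q(U+j)$ for $j=0,\dots,m-1$. The set $Q^{-1}(J)$ is an interval of length $\eta(J)$. It therefore contains one of the points $U+j$ with probability $\min\{1,\eta(J)\}\ge p(y)$.

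For a single width with $1/(n+1)\le s(y)<1/n$, the longest packing has $n$ entries. So the best guarantee is $\min\{1,m/n\}=P_m(x,y)$, and $\rho_m\ge1$. Applying the criterion to the profiles $P_m/\rho$ with $\rho\ge1$ gives (\ref{e_rho}).

(b) By (a), the Scanner can guarantee the maximum of $\sum_yq(y)p(y)$ over all $p\ge0$ with $\sum_yN_C(y)p(y)\le1$ for every $C$. (The one-element packings force $p\le1$.) There are finitely many packings, so by linear programming duality this maximum equals the stated minimum.

Let $\lambda$ attain the minimum, and put $D(y)=\sum_C\lambda_CN_C(y)\ge q(y)$. For each $C$ fix disjoint intervals as in (a). An Invader of width $y$ with $q(y)>0$ selects each of the $N_C(y)$ intervals of his size in $C$ with probability $\lambda_C/D(y)$. A point $z$ lies in at most one interval of each $C$, and $q(y)/D(y)\le1$. Hence the detection probability is at most $\sum_C\lambda_C$. \cqfd

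\subsection{Proof of Theorem~\ref{th_lower}}

\begin{Lemma}\label{lem_syl}
Let $u$ and $n_1,\dots,n_l$ be positive integers with $\sum_i1/(n_i+1)<1/u$. If the $n_i$ take at most $k\ge1$ distinct values, then $\sum_i1/n_i\le S_k(u)$.
\end{Lemma}

\emph{Proof.} We use induction on $k$. If all $n_i$ equal $n$, then $lu<n+1$, so $l/n\le1/u$. Let $k\ge2$. All $n_i$ are at least $u$. If none equals $u$, then
\[
\sum_i\frac1{n_i}\le\frac{u+2}{u+1}\sum_i\frac1{n_i+1}<\frac{u+2}{u(u+1)}=S_2(u)\le S_k(u).
\]
Otherwise remove an entry equal to $u$. The others satisfy $\sum1/(n_i+1)<1/(u(u+1))$. They all exceed $u$, so they take at most $k-1$ values. By induction the total is at most $1/u+S_{k-1}(u(u+1))=S_k(u)$. \cqfd

For any packing put $n_i=1/P(x,y_i)$. By (\ref{e_P}), $\sum_i1/(n_i+1)\le\sum_is(y_i)<1$. Lemma~\ref{lem_syl} with $u=1$ and formula (\ref{e_rho}) give (b).

In (a) we have $0<y_i<1/2$ and $s(y_i)=1/(u_i+1)$, so $P(x,y_i)=1/u_i$. Since
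\begin{equation}\label{e_tel}
\frac1{u+1}=\frac1u-\frac1{u(u+1)},
\end{equation}
the sizes sum to $1-1/u_{k+1}$. Thus $y_1,\dots,y_k$ is a packing, and $\rho_1\ge\Pi_k$. Equality follows from (b). Giving this packing weight $1/k$ in Theorem~\ref{th_profile}(b) bounds the Bayesian value by $1/k$. The scan $z=1/2$ attains this bound, because it always detects the width $y_1$. \cqfd

\subsection{Proof of Theorem~\ref{th_upper}}

A greedy step at $t\in[1/k,1/(k-1))$, where $k\ge2$, leaves a remainder smaller than $1/(k(k-1))\le1/k$, and hence smaller than $t/2$. So the expansion converges to $t$, and $t\le G(t)\le2t$ on $[0,1)$.

\begin{Lemma}\label{lem_greedy}
Let $0\le t<1$. Every finite or infinite list of integers $l_j\ge2$ with $\sum_j1/l_j\le t$ satisfies $\sum_j1/(l_j-1)\le G(t)$.
\end{Lemma}

\emph{Proof.} Let $\gamma(s)=s^2/(1-s)$, so that $1/(l-1)=1/l+\gamma(1/l)$. The function $\gamma$ is increasing and convex on $[0,1)$. The ratio $\gamma(s)/s$ is increasing, so $\gamma$ is also superadditive. Let $E(t)$ be the supremum of $\sum_j\gamma(1/l_j)$ over the lists in the statement. Then $0\le E(t)\le t$.

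Let $t>0$ and $k=\lceil1/t\rceil$. Every $l_j$ is at least $k$. We claim that a list not containing $k$ satisfies
\begin{equation}\label{e_claim}
\sum_j\gamma(1/l_j)\le\gamma(1/k).
\end{equation}
For $k=2$ this holds because $\gamma(s)\le s/2$ for $s\le1/3$, while $\gamma(1/2)=1/2$. For $k\ge3$ put
\[
\alpha=\frac1{k+1},\qquad\beta=\frac2{k^2-1}\le\alpha .
\]
The terms $1/l_j$ are at most $\alpha$, and their sum is less than $1/(k-1)=\alpha+\beta$. Let $\sigma$ be the largest term. If $\sigma\ge\beta$, superadditivity and convexity give
\[
\sum_j\gamma(1/l_j)\le\gamma(\sigma)+\gamma(\alpha+\beta-\sigma)\le\gamma(\alpha)+\gamma(\beta).
\]
If $\sigma<\beta$, the sum is at most $(\alpha+\beta)\gamma(\beta)/\beta\le\gamma(\alpha)+\gamma(\beta)$. Finally, $k^2-3\ge2k$ gives
\[
\gamma(\beta)=\frac4{(k^2-1)(k^2-3)}\le\frac2{k(k^2-1)}=\gamma(1/k)-\gamma(\alpha).
\]
This proves (\ref{e_claim}).

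It follows that $E(t)\le\gamma(1/k)+E(t-1/k)$, since this bound holds both for lists that contain $k$ and for lists that do not. Iterate along the greedy expansion $t=\sum_i1/k_i$. The remainders tend to $0$, so $E(t)\le\sum_i\gamma(1/k_i)$. Hence $\sum_j1/(l_j-1)\le t+E(t)\le G(t)$. \cqfd

Applying the lemma to the expansions of $t$ and $h$ taken together gives
\begin{equation}\label{e_super}
G(t+h)\ge G(t)+G(h)\qquad(t,h\ge0,\ t+h<1).
\end{equation}
In particular, $G$ is increasing on $[0,1)$. By (\ref{e_tel}), the greedy denominators of $1-1/u_{k+1}$ are $u_1+1,\dots,u_k+1$. So $G$ takes the value $\Pi_k$ there, and $G(1-)=\Pi$. In the same way $G(\frac12-)=\Pi-1$, which gives the jump $2-\Pi$ at $1/2$.

To check right-continuity at $t<1$, let $r_j$ be the remainder after $j$ steps of the expansion of $t$. The intervals $[1/k,1/(k-1))$ are open on the right. So for small $h>0$, the number $t+h$ has the same first $j$ denominators, and
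\[
0\le G(t+h)-G(t)\le G(r_j+h)\le2(r_j+h).
\]
Here $r_j$ can be taken to be zero or arbitrarily small. Thus $G/\Pi$ is a distribution function.

Let $J=[t,t+s]\subseteq[0,1]$ with $s=s(y)$. If $t>0$, then (\ref{e_super}) gives $G(t+s)\ge G(t'+s)\ge G(t')+G(s)$ for all $0\le t'<t$. So the measure $dG$ gives $J$ mass at least $G(s)$, and this also holds for $t=0$. The first term of $G(s)$ is $1/(\lceil1/s\rceil-1)=P(x,y)$. This proves the guarantee. The value of the supremum follows from Theorem~\ref{th_lower}(a). \cqfd

\subsection{Proof of Theorem~\ref{th_param}}

For a packing put $n_i=\max\{m,1/P(x,y_i)\}\ge R$. Then $\sum_i1/(n_i+1)<1$, and by (\ref{e_rho}) we have to bound $\sum_i1/n_i$. Let $c\le R$ be the number of entries equal to $R$.

If $c=R$, the other entries satisfy $\sum1/(n_i+1)<1/(R+1)$. Lemma~\ref{lem_syl} then bounds the total by $1+S(R+1)$. If $c\le R-1$, the total is at most
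\[
\frac cR+\Bigl(1-\frac c{R+1}\Bigr)\frac{R+2}{R+1}.
\]
This expression increases with $c$. At $c=R-1$ it equals
\[
1+\frac1{R+1}+\frac{R-1}{R(R+1)^2},
\]
which is at most $1+S_2(R+1)$ because $(R-1)(R+2)\le R(R+1)$.

For sharpness, let $w_1=R+1$ and $w_{i+1}=w_i(w_i+1)$. Take $R$ copies of the size $1/(R+1)$, together with the sizes $1/(w_i+1)$ for $i\le k$. For small $x$ these are the sizes of widths in $(0,1/2)$, all with $P\le1/R$. By (\ref{e_tel}) they form a packing, and its sum in (\ref{e_rho}) is $1+S_k(R+1)$. Now let $k\to\infty$. \cqfd

\subsection{Proof of Theorem~\ref{th_any}}

The case $m=1$ and Theorem~\ref{th_lower} show that $\Pi$ cannot be lowered.

By (\ref{e_super}), $G(t)-t$ is nondecreasing. So $dG$ is Lebesgue measure plus a measure $\nu$ of mass $\Pi-1$. Let $v_1,v_2,\ldots=0,\frac12,\frac14,\frac34,\dots$ be the van der Corput sequence, in which each new point bisects a longest gap on the circle. Draw $U$ uniformly from $[0,1)$. With probability $1/\Pi$, scan $U+v_1,U+v_2,\dots$ modulo $1$. Otherwise, first scan an independent point with law $\nu/(\Pi-1)$, and then run that same sequence.

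Let $P(x,y)=1/n$. By shrinking the Invader's interval $J$, we may assume that its length is $s=1/(n+1)$. Since $P_m=1$ for $m\ge n$, we may also assume $m\le n$. Theorem~\ref{th_upper} gives $\nu(J)\ge1/n-s=s/n$.

Let $L_j$ be the probability that one of $U+v_1,\dots,U+v_j$ falls in $J$, with $L_0=0$. Then $\Pi$ times the detection probability equals
\[
A=L_m+(\Pi-1)L_{m-1}+\nu(J)(1-L_{m-1}).
\]
We need $A\ge m/n$, that is, $A/s\ge m+m/n$.

We have $L_j=\sum_g\min\{g,s\}$, where $g$ runs over the $j$ gaps between $v_1,\dots,v_j$ on the circle. For $j\le\min\{3,n\}$ every gap is at least $s$, so $L_j=js$. Using $\Pi-1>0.69$, we get:
\begin{itemize}
\item for $m=1$, $A/s\ge1+1/n$;
\item for $m=2$, $A/s\ge2.69+1/(n+1)\ge2+2/n$, as $n\ge2$;
\item for $m=3$, $A/s\ge4.38\ge3+3/n$, as $n\ge3$.
\end{itemize}

For general $1\le j\le n$, write $j=2^i(1+\theta)$ with $0\le\theta<1$. There are $2^i(1-\theta)$ gaps of length $2^{-i}$ and $2^{i+1}\theta$ gaps of length $2^{-i-1}$. Since $js\le1$,
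\[
\frac{L_j}{js}\ge\sum_g\min\Bigl\{g,\frac1j\Bigr\}=\frac{1-\theta}{1+\theta}+\theta\ge2\sqrt2-2 .
\]
For $m\ge4$ this gives
\[
A/s\ge0.828\,(1.69m-0.69)\ge m+1\ge m+m/n .
\]
\cqfd

\subsection{Proof of Theorem~\ref{th_unequal}}

Let $x_1\ge\dots\ge x_m$ and $X=\sum_jx_j$. If $X\ge1$, the Scanner covers the whole spectrum, so assume $X<1$. An Invader with $t$ uniform on $[0,1-y]$ meets the $j$-th band with probability at most $(x_j+y)/(1-y)$. Hence the known-width guarantee is at most
\begin{equation}\label{e_B}
B(y)=\min\Bigl\{1,\frac{X+my}{1-y}\Bigr\}.
\end{equation}
We show that $\frac35B$ is attainable.

\emph{Case 1: $m\ge4$, or $m=3$ and $x_2\ge1/10$.}
Arrange the bands with equal gaps in a pattern of period $1+x_1$ on the real line, and shift the pattern uniformly at random. Two copies of the same band are at distance at least $1$, so almost surely at most one of them meets $[0,1]$. Each receiver scans that copy, slid inside if necessary, and scans anywhere if there is none. The detection probability is at least $\min\{1,(X+my)/(1+x_1)\}$.

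Averaging $1-y$ and $X+my$ with weights $m$ and $1$ shows that the larger of them is at least $(m+X)/(m+1)$. So $B(y)\le(X+my)(m+1)/(m+X)$, and it suffices to check that
\[
\frac{(m+1)(1+x_1)}{m+X}\le\frac53 .
\]
For $m\ge4$, the left side is at most $3(m+1)/(2m+1)\le5/3$. For $m=3$ and $x_2\ge1/10$, it is at most $4(1+x_1)/(3.1+x_1)\le5/3$.

\emph{Case 2: $m=2$, or $m=3$ and $x_2<1/10$.}
Put
\[
y^*=\frac{1-X}{m+1},\quad s_j(y)=\frac{x_j+y}{1+x_j},\quad \sigma_j=\frac{x_j+y^*}{1-y^*},
\]
and $s_j^*=s_j(y^*)$. Then $\sum_j\sigma_j=1$ and $s_j^*=f(\sigma_j)$, where $f(\sigma)=\sigma/(1+\sigma)$. From $y^*\le(1-x_1)/3$ we get $\sigma_1\le(1+2x_1)/(2+x_1)\le4/5$. So every $s_j^*$ is at most $4/9$. Moreover,
\begin{equation}\label{e_35}
\sum_js_j^*\ge\frac35 .
\end{equation}
Indeed, if $\sigma_1\le2/3$, then $f(\sigma_j)\ge\frac35\sigma_j$ for all $j$. Otherwise, since $f$ is concave and subadditive, the sum is at least $f(\sigma_1)+f(1-\sigma_1)\ge f(\frac45)+f(\frac15)=\frac{11}{18}$.

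If $m=3$, then $y^*\le(1-x_1-x_2)/4$ also gives
\[
2s_1^*+s_2^*\le\frac{1+3x_1-x_2}{2(1+x_1)}+\frac{1-x_1+3x_2}4 .
\]
The right side increases with $x_1\in[0,1/2]$. So it is at most $\frac{23}{24}+\frac5{12}x_2<1$.

Let $c_1=0$, $c_2=s_1^*$ and, if $m=3$, $c_3=s_1^*+s_2^*$. By the bounds above, for $i<j$ the distance between $c_i$ and $c_j$ on the circle $\mathbb R/\mathbb Z$ is at least $s_i^*$. Draw $U$ uniformly from $[0,1)$, and let receiver $j$ scan the point $U-c_j$ modulo $1$ in its own coordinate. By (\ref{e_J}), it detects the band $[t,t+y]$ whenever $U\in J_j+c_j$ modulo $1$, where
\[
J_j=\Bigl[\frac t{1+x_j},\ 1-\frac{1-y-t}{1+x_j}\Bigr].
\]
For $i<j$ we have $J_j\subseteq J_i$. If $y\le y^*$, then $J_i$ has length $s_i(y)\le s_i^*$. So the arcs $J_j+c_j$ overlap at most in endpoints, and the detection probability is at least $\sum_js_j(y)$.

The function
\[
(1-y)\sum_js_j(y)-\tfrac35(X+my)
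\]
is concave in $y$. It is nonnegative at $y=0$ because $1+x_j<3/2$, and at $y=y^*$ by (\ref{e_35}). This proves the claim for $y\le y^*$. A wider Invader contains a band of width $y^*$, so he is detected with probability at least $3/5\ge\frac35B(y)$. \cqfd

\end{document}
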